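\documentclass[12pt,leqno]{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\QED}{\quad\rule{4pt}{8pt}\par\medskip}
\newcommand{\proof}{\par\noindent\textbf{Proof: }}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Cn}{\mathcal{C}n}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Ab}{\mathrm{Ab}}
\newcommand{\Circ}{\mathrm{Circ}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Formal Nonmonotonic Logics and Circumscription}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A logic is expected to be formal: its verdicts should not depend on the
names of the atomic propositions. We ask how strong a formal nonmonotonic
logic can be. The language is propositional, its atoms fall into finitely
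many countably infinite sorts, and sets of assumptions may be infinite.
An operation is called \emph{formal} if it is unaffected by renaming atoms
injectively within their sorts and fixing the truth values of the atoms
left unused. We consider the consistency-preserving operations defined by
choice functions that satisfy Coherence (Sen's property $\alpha$). These
include all consistency-preserving preferential entailments.
Every formal operation of this kind is shown to be included in a
prioritized circumscription. With $k$ sorts there are therefore exactly
$k!\,2^{k}$ maximal ones. With one sort, and with Local Monotonicity added,
minimal entailment is the only one that concludes the negation of an atom
from no assumptions. In contrast, classical consequence is the only
consistency-preserving formal inference operation that satisfies Lehmann's
Threshold Monotonicity. The main proof builds a single theory, each model of
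which is a universal minimal model for some order of priorities.
\end{abstract}

\section{Introduction}
Lehmann~\cite{Leh} presented nonmonotonic deduction as a generalization of
Tarski's theory of consequence. A choice function selects the preferred
models of a set of assumptions, and the conclusions are the formulas true in
those models. He characterized the resulting operations by five properties,
provided the choice function preserves definability.

A logician may still ask which of these operations are \emph{logics}.
A choice function can hold any amount of factual information, for instance
that birds fly. A logic should hold none, and should treat atoms of the same
sort alike. One well-known formalism meets this demand: McCarthy's
circumscription~\cite{McC80,McC86,Lif}. It is usually regarded as one
preferential semantics among many. We shall show that, for propositional
languages with finitely many countably infinite sorts of atoms, it is the
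upper limit of them all.

More precisely, call an operation formal if its conclusions are unchanged
when atoms are renamed injectively within their sorts and the unused atoms
are given fixed truth values. Suppose that a formal operation preserves
consistency, for infinite as well as finite sets of assumptions, and is
defined by a choice function that satisfies Coherence. Our main theorem says
that there are an order of the sorts, and a preferred truth value for each
sort, such that every conclusion of the operation is a conclusion of the
corresponding prioritized circumscription. The assumptions mention neither
set inclusion nor priorities, nor even a binary preference relation.
The result is thus a maximality theorem, in the spirit of Lindstr\"{o}m's
theorem on first-order logic~\cite{Lin}.

Three further results complete the picture. Under Local Monotonicity,
a few explicit defaults single out each prioritized circumscription among
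these operations. Lehmann's own family, with classical connectives and Weak
Compactness, contains no formal operation other than the classical and the
inconsistent ones. In Social Choice, the main theorem severely limits the
trade-offs that an impartial rule for an infinite population can make.

\section{Monotonic Logics}
\label{sec:mon}
Throughout, $k \geq 1$ is finite and the set $P$ of atoms is the disjoint
union of countably infinite sets $P_{1}, \ldots , P_{k}$, the \emph{sorts}.
The case $k = 1$ is that of the ordinary propositional calculus.
The propositional language on $P$ is $\cL$, and $\Cn$ is classical
consequence.

A valuation is identified with the set of atoms it makes true.
For $A \subseteq \cL$, $\Mod(A)$ is the set of valuations that satisfy $A$.
For $X \subseteq 2^{P}$, $\Th(X)$ is the set of formulas true throughout $X$.
The space $2^{P}$ is compact in the product topology, and its closed subsets
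are exactly the definable sets, those of the form $\Mod(A)$.
We write $\sd$ for symmetric difference and $\subset$ for strict inclusion.

Following~\cite{FL}, an \emph{inference operation} is a map
$\cC : 2^{\cL} \longrightarrow 2^{\cL}$ such that
\[
A \subseteq \cC(A) = \Cn(\cC(A)) = \cC(\Cn(A)) .
\]
It is determined by the function $g$ defined on closed sets by
\begin{equation}
\label{eq:g}
g(X) = \Mod(\cC(\Th(X))) .
\end{equation}
The set $g(X)$ is a closed subset of $X$, and $\cC(A) = \Th(g(\Mod(A)))$.
The letter $g$ will always have this meaning.
We say that $\cC$ is \emph{included} in $\cC'$ if
$\cC(A) \subseteq \cC'(A)$ for all $A$.
We are interested in operations that satisfy
\[
\textbf{Consistency} \qquad
\Cn(A) \neq \cL \;\Rightarrow\; \cC(A) \neq \cL .
\]

Classical consequence is monotonic and closed under substitution.
It is well known that, given Consistency, each of these properties forces an
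inference operation to be $\Cn$ (compare~\cite{Mak05}).
Indeed, suppose that $a \in \cC(A)$ and that a valuation $x$ satisfies $A$
but not $a$. Monotonicity would put both $a$ and $\neg a$ in
$\cC(\Th(\{x\}))$. Substituting for each atom a tautology or a
contradiction, according to $x$, would turn $A$ into a set of tautologies
and $a$ into a contradiction.
Thus formality, for a nonmonotonic logic, has to mean less than closure under
all substitutions.

\section{Plan of this work}
Section~\ref{sec:formal} defines formal operations.
Section~\ref{sec:sem} recalls the two semantics to be compared, choice
functions and circumscription.
Section~\ref{sec:univ} contains the main construction, which is purely
combinatorial.
The maximality theorem is derived from it in Section~\ref{sec:main}.
Section~\ref{sec:prop} characterizes each circumscription by its defaults,
determines the formal members of Lehmann's family and, for one sort, the
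formal smooth orders. It also shows that the assumptions of the main theorem
are needed.
Section~\ref{sec:comp} discusses earlier work and the application to Social
Choice.
Section~\ref{sec:rat} deals with Rational Monotonicity, and
Section~\ref{sec:conc} lists open questions.

\section{Formal Operations}
\label{sec:formal}
As an example, let each atom say that a certain component of a machine is
faulty, and let the sorts be the kinds of components.
Our first requirement is that the serial numbers of the components do not
matter. A \emph{renaming} is an injection $\iota : P \longrightarrow P$ that
maps each sort into itself. A \emph{permutation} will always mean a bijective
renaming. Renamings act on formulas in the obvious way.
\[
\textbf{Symmetry} \qquad
a \in \cC(A) \;\Leftrightarrow\; \tau a \in \cC(\tau A) ,
\quad \mbox{for every permutation } \tau .
\]

The second requirement is that the diagnosis remains the same when the
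machine is placed beside other components whose state is fully known.
Let $\iota$ be a renaming and $B \subseteq P - \iota(P)$.
Let $\Delta_{\iota,B}$ consist of the atoms of $B$ and the negations of the
atoms outside $B \cup \iota(P)$.
\[
\textbf{Formality} \qquad
a \in \cC(A) \;\Leftrightarrow\;
\iota a \in \cC(\iota A \cup \Delta_{\iota,B}) ,
\quad \mbox{for all such } \iota , B .
\]
Formality implies Symmetry. It is a weak demand of irrelevance: the added
assumptions are literals, and they share no atom with the other assumptions
or with the conclusion.

The semantic counterpart of the pair $\iota , B$ is the map
$e(x) = \iota(x) \cup B$ on valuations. Such a map will be called an
\emph{embedding}. It is \emph{wide} if both $B$ and
$P - (B \cup \iota(P))$ contain infinitely many atoms of each sort.

A reader who accepts only Symmetry will still obtain our main results, for
sets of assumptions that contain enough facts.
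\begin{definition}
A nonempty closed set $X$ is \emph{rich} if, in each sort, infinitely many
atoms are true throughout $X$ and infinitely many are false throughout $X$.
A set $A$ of formulas is rich if $\Mod(A)$ is.
\end{definition}
\begin{lemma}
\label{le:formal}
Let $\cC$ be an inference operation.
\begin{enumerate}
\item $\cC$ is formal iff, for every closed $X$ and every embedding $e$,
\begin{equation}
\label{eq:commute}
g(e(X)) = e(g(X)) .
\end{equation}
It is symmetric iff this holds for all permutations.
\item On a rich set, every embedding agrees with some permutation.
Hence a symmetric $\cC$ satisfies~(\ref{eq:commute}) for all rich $X$ and all
embeddings $e$.
\item If $\cC$ is formal, then whether $y \in g(\{x , y\})$ depends only on
the cardinalities of $x - y$ and $y - x$ in each sort.
\end{enumerate}
\end{lemma}
\proof
For part 1, let $X = \Mod(A)$. Then
$\Mod(\iota A \cup \Delta_{\iota,B}) = e(X)$. The map $e$ is a homeomorphism
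onto its image, so $g(e(X)) = e(Y)$ for a closed $Y \subseteq X$.
Since $e(x)$ satisfies $\iota a$ iff $x$ satisfies $a$, Formality says
exactly that $\Th(Y) = \Th(g(X))$, that is, $Y = g(X)$.

For part 2, let $\tau$ agree with $\iota$ on the atoms that are not constant
on $X$. Their images are the atoms that are not constant on $e(X)$.
In each sort, the atoms true throughout $X$ and those true throughout $e(X)$
form two countably infinite sets; let $\tau$ map the first bijectively onto
the second. Treat the false atoms in the same way.

For part 3, take two pairs with the same cardinalities and apply a wide
embedding to both. In each image pair, infinitely many atoms of each sort are
true in both members, and infinitely many are false in both.
Some permutation therefore carries one image pair to the other.
\QED

\section{Two semantics}
\label{sec:sem}
\subsection{Choice functions}
A \emph{choice function} assigns to each closed set $X$ a subset $f(X)$ of
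$X$, \emph{nonempty whenever $X$ is nonempty}. It defines the inference
operation
\[
\cC(A) = \Th(f(\Mod(A))) ,
\]
which satisfies Consistency. We do not ask that $f$ preserve definability,
that is, that $f(X)$ be closed. In general $g(X)$ is the closure of $f(X)$,
and the two agree when $X$ is finite.
The following properties bear the names they have in~\cite{Leh}.
The variables range over closed sets.
\[
\textbf{Coherence} \qquad
X \subseteq Y \;\Rightarrow\; X \cap f(Y) \subseteq f(X)
\]
\[
\textbf{Local Monotonicity} \qquad
f(X) \subseteq Y \subseteq X \;\Rightarrow\; f(Y) \subseteq f(X)
\]
Coherence is Sen's property $\alpha$~\cite{Sen}. Only this property is used
in the main theorem.
\begin{definition}
An operation is \emph{coherent} if it is defined by a choice function that
satisfies Coherence.
\end{definition}

Nothing is lost by choosing among valuations rather than among abstract
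models. Let $\pi$ map a set of models to their valuations, and let $F$ select
subsets of the definable sets of models, subject to Coherence.
Then $f(X) = \pi(F(\pi^{-1}(X)))$ defines the same operation. It satisfies
Coherence, and Local Monotonicity if $F$ does. Its values on nonempty sets
are nonempty if the operation satisfies Consistency.
In particular $F$ may select the minimal elements for an arbitrary binary
relation. The operations defined by the classical preferential models
of~\cite{Sho,KLM,Mak94,Sch} are therefore coherent, as soon as they satisfy
Consistency.

\subsection{Prioritized circumscription}
A \emph{policy} $\lambda$ consists of an ordering $s_{1} , \ldots , s_{k}$ of
the sorts and a preferred truth value for each sort.
There are $k!\,2^{k}$ policies.
The atoms of sort $s_{j}$ are said to be of \emph{level} $j$.
An atom is \emph{normal} in a valuation $x$ if it has the preferred value of
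its sort, and \emph{abnormal} otherwise.
Let $\Ab_{j}(x)$ be the set of atoms of level $j$ that are abnormal in $x$.
Put $x <_{\lambda} y$ if $x \neq y$ and $\Ab_{j}(x) \subset \Ab_{j}(y)$ for
the least $j$ at which these sets differ. This is a strict partial order.
Write $\min_{\lambda}(X)$ for the set of minimal elements of $X$, and
\[
\Circ_{\lambda}(A) = \Th({\textstyle\min_{\lambda}}(\Mod(A))) .
\]
This is the propositional form of prioritized
circumscription~\cite{McC86,Lif}, in which a sort may be either minimized or
maximized. For $k = 1$ there are two policies. The one that prefers
\emph{false} gives \emph{minimal entailment}, and the other gives its mirror
image.
\begin{lemma}
\label{le:circ}
Each $\min_{\lambda}$ is a choice function that satisfies Coherence and Local
Monotonicity, and $\Circ_{\lambda}$ is formal.
If $\lambda \neq \mu$, then $\Circ_{\lambda}$ is not included in
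$\Circ_{\mu}$.
\end{lemma}
\proof
In a closed family of sets, the intersection of a nonempty chain is again a
member. By Zorn's lemma every member includes a minimal one.
Let $y$ belong to a closed set $X$. Choose a minimal value of $\Ab_{1}$ on
$X$, restrict $X$ to the valuations having this value, choose a minimal value
of $\Ab_{2}$ there, and so on. As long as $y$ has not been discarded, take
the value of $\Ab_{j}$ to be a subset of $\Ab_{j}(y)$.
This yields a minimal element of $X$ that is equal to $y$ or below it.
Nonemptiness and Local Monotonicity follow, and Coherence is clear.
Formality holds because embeddings preserve and reflect $<_{\lambda}$.

For the last claim it is enough to find $x , y$ with $x <_{\lambda} y$ and
$y <_{\mu} x$. If the policies prefer different values for some sort, take
two valuations that differ at a single atom of that sort.
Otherwise they order some two sorts in opposite ways. Take two valuations
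with a single abnormal atom each, one in each of those sorts.
\QED

\section{A universal theory}
\label{sec:univ}
The following theorem makes no mention of nonmonotonic operations.
It provides a theory in which, whichever model is preferred, that model is
a minimal model of the most general kind for some policy.
\begin{theorem}
\label{the:univ}
There is a nonempty closed set $Z \subseteq 2^{P}$ with the following
property. For every $z \in Z$ there is a policy $\lambda$ such that, for every
closed $X$ and every $x \in \min_{\lambda}(X)$, some embedding $e$ satisfies
$e(x) = z$ and $e(X) \subseteq Z$.
\end{theorem}
Here $z$ is minimal in $e(X)$, but need not be minimal in $Z$.
We first reduce all the pairs $X , x$ to a single configuration for each
policy. Then we build $Z$.

\subsection{Ladders}
Consider a family of distinct atoms $a^{j}_{n} , r^{j}_{n}$, where
$1 \leq j \leq k$ and $n \geq 0$. A set $F$ of these atoms is
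\emph{admissible} if
\begin{equation}
\label{eq:adm}
r^{j}_{n} \in F \;\Rightarrow\;
a^{i}_{m} \in F \mbox{ for some } i \leq j \mbox{ and some } m \leq n .
\end{equation}
\begin{definition}
\label{def:ladder}
Let $z \in Z \subseteq 2^{P}$. The family is a \emph{$\lambda$-ladder} at $z$
in $Z$ if $a^{j}_{n}$ and $r^{j}_{n}$ are of level $j$, every $a^{j}_{n}$ is
normal in $z$, every $r^{j}_{n}$ is abnormal in $z$, and $z \sd F \in Z$ for
every admissible $F$.
\end{definition}
In our example, the component $r^{j}_{n}$ can be repaired at the price of
breaking any one of finitely many components of equal or higher priority.
\begin{lemma}
\label{le:ladder}
If there is a $\lambda$-ladder at $z$ in $Z$, then, for every closed $X$ and
every $x \in \min_{\lambda}(X)$, some embedding $e$ satisfies $e(x) = z$ and
$e(X) \subseteq Z$.
\end{lemma}
\proof
Let $p \in \Ab_{j}(x)$, and suppose that $x' \in X$ differs from $x$ at $p$.
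The least level $i$ at which $x$ and $x'$ differ is at most $j$.
They must differ at some atom of level $i$ that is normal in $x$, since
otherwise $x' <_{\lambda} x$.
The set of all such $x'$ is compact. Hence there is a \emph{finite} set
$D_{p}$ of atoms, normal in $x$ and of levels at most $j$, such that
\begin{equation}
\label{eq:Dp}
x' \in X , \ p \in x \sd x' \;\Rightarrow\;
D_{p} \cap (x \sd x') \neq \emptyset .
\end{equation}

We define a renaming $\iota$. For each $j$, map the atoms of level $j$ that
are normal in $x$ injectively to atoms $a^{j}_{m}$.
Then map each $p \in \Ab_{j}(x)$ in turn to an unused $r^{j}_{n}$, with $n$
at least as large as all the subscripts that occur in $\iota(D_{p})$.
Let $e$ be the embedding given by $\iota$ and $B = z - \iota(P)$.

Each atom $p$ has the same value in $x$ as $\iota(p)$ has in $z$, so
$e(x) = z$. For $x' \in X$ we have $e(x') = z \sd \iota(x \sd x')$.
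By~(\ref{eq:Dp}), the set $\iota(x \sd x')$ is admissible.
Therefore $e(x') \in Z$.
\QED

\subsection{The construction}
We need a closed set with a ladder at every point. It will be built by
induction on the set of sorts, as the family of independent sets of a
hypergraph.

Let $S$ be a finite set of sorts, possibly empty. A \emph{colour} is a pair
$(s , \varepsilon)$, where $s \in S$ and $\varepsilon \in \{0 , 1\}$.
A \emph{system} over $S$ is a countable set $V$ of coloured vertices,
infinitely many of each colour, together with a family of nonempty finite
subsets of $V$, the \emph{edges}.
A set $y \subseteq V$ is \emph{independent} if it includes no edge.
A vertex of colour $(s , \varepsilon)$ has sort $s$. Its \emph{value} under
$y$ is $\varepsilon$ if it belongs to $y$, and $1 - \varepsilon$ if it does
not.

A \emph{ladder} at an independent set $y$ consists of an ordering
$s_{1} , s_{2} , \ldots$ of $S$ and distinct vertices $a^{j}_{n} , r^{j}_{n}$
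of sort $s_{j}$, for $1 \leq j \leq |S|$ and $n \geq 0$, such that:
\begin{description}
\item[(L1)] for each $j$, all the $a^{j}_{n}$ have the same value under $y$,
and all the $r^{j}_{n}$ have the other value;
\item[(L2)] no $r^{j}_{n}$ belongs to $y$;
\item[(L3)] $y \sd F$ is independent for every admissible $F$.
\end{description}
\begin{lemma}
\label{le:system}
Over every finite $S$ there is a system that has a ladder at each of its
independent sets.
\end{lemma}
\proof
For $S = \emptyset$ take no vertices and no edges.
Let $S \neq \emptyset$. For each $s \in S$ let $H_{s}$, with vertex set
$V_{s}$, be the system over $S - \{s\}$ given by the induction hypothesis.

\emph{The vertices.}
These are generated in $\omega$ rounds. We begin with countably infinitely
many vertices of each colour, the \emph{roots}.
A \emph{stem} is a nonempty finite set of vertices of one colour.
Whenever a stem $G$, of colour $(s , \varepsilon)$, has become available, we
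add the following new vertices:
\begin{itemize}
\item a vertex $r_{G}$, of colour $(s , \varepsilon)$;
\item for each $v \in V_{s}$, a vertex $w_{G,v}$, of the colour of $v$.
\end{itemize}
These vertices \emph{have stem} $G$, and the members of $G$ are their
\emph{parents}. The \emph{ancestors} of a vertex are its parents, their
parents, and so on. The resulting set $V$ is countable, and each vertex has
finitely many ancestors.

\emph{The edges.} There are three kinds.
\begin{description}
\item[(E1)] $G \cup \{ r_{G} \}$, for every stem $G$.
\item[(E2)] $G \cup \{ p \}$, whenever some ancestor of $p$ has stem $G$.
\item[(E3)] $G^{1} \cup \dots \cup G^{t} \cup
\{ w_{G^{1},v_{1}} , \ldots , w_{G^{t},v_{t}} \}$, where the stems $G^{l}$
all have the same colour $(s , \varepsilon)$, the $t$ displayed vertices are
distinct, and one of the following holds: either $t = 2$ and $v_{1} = v_{2}$,
or the $v_{l}$ are distinct and form an edge of $H_{s}$.
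\end{description}
Call the vertices displayed between braces the \emph{tips} of the edge.
In all three cases:
\begin{equation}
\label{eq:tips}
\begin{array}{l}
\mbox{no tip is a root, and every member of a displayed stem} \\
\mbox{is an ancestor of some tip.}
\end{array}
\end{equation}

Now fix an independent set $y$. Call a vertex \emph{tied} if it has a stem
that is included in $y$. Roots are not tied.
By (E2), no member of $y$ has a tied ancestor.
Let $U$ be the set of members of $y$ that are not tied.

\emph{First case: $U$ is finite.}
The parents of a tied member of $y$ belong to $y$ and are not tied, so they
belong to $U$. Every ancestor of a member of $y$ is therefore a member of $U$
or an ancestor of one, and there are finitely many such vertices.
Let $N$ be the set of roots that are neither members of $y$ nor ancestors of
members of $y$. It contains all but finitely many roots.

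The set $y \cup N$ is independent. Indeed, by~(\ref{eq:tips}), an edge
included in it would have its tips in $y$. Its displayed stems would then
avoid $N$, and the edge would be included in $y$.
Order $S$ in any way, and choose in $N$ distinct vertices $a^{j}_{n}$ of
colour $(s_{j} , 0)$ and $r^{j}_{n}$ of colour $(s_{j} , 1)$.
They form a ladder at $y$.

\emph{Second case: $U$ is infinite.}
Choose distinct $a_{0} , a_{1} , \ldots$ in $U$, all of one colour
$c = (s , \varepsilon)$, and put $G_{n} = \{ a_{0} , \ldots , a_{n} \}$.
The first level of our ladder will be
\[
s_{1} = s , \qquad a^{1}_{n} = a_{n} , \qquad r^{1}_{n} = r_{G_{n}} .
\]
These vertices all have colour $c$. We have $a^{1}_{n} \in y$ and, by (E1),
$r^{1}_{n} \notin y$.

The other levels come from $H_{s}$. A \emph{copy} of $v \in V_{s}$ is a tied
vertex $w_{G,v}$ whose stem $G$ has colour $c$.
Let $y'$ be the set of those $v \in V_{s}$ that have a copy in $y$.
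By (E3), each $v \in y'$ has exactly one copy in $y$, and $y'$ is independent
in $H_{s}$. Take a ladder at $y'$ in $H_{s}$, the \emph{small ladder}, and
number its levels from $2$ to $|S|$.
For a vertex $v$ of the small ladder, with subscript $n$, put
\[
v^{*} =
\begin{cases}
\mbox{the copy of $v$ in $y$} & \mbox{if } v \in y' , \\
w_{G_{n},v} & \mbox{if } v \notin y' .
\end{cases}
\]
Then $v^{*}$ is a copy of $v$, it has the colour of $v$, and $v^{*} \in y$
iff $v \in y'$. The vertices $v^{*}$ form the levels from $2$ on of our
ladder. They are distinct, and they are not of sort $s$.
Conditions (L1) and (L2) hold.

It remains to prove (L3). Let $F$ be admissible and $x = y \sd F$.
Call the members of $x - y$ \emph{new}. Every new vertex has some $G_{n}$ as
its stem. So it is tied, but, since $G_{n} \subseteq U$, none of its
ancestors is. Thus no member of $x$ has a tied ancestor.

Suppose that some edge $E$ is included in $x$. By~(\ref{eq:tips}) its
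displayed stems contain no tied vertex, hence no new vertex.
They are therefore included in both $x$ and $y$.

If $E$ is of kind (E2), its tip belongs to $x$ and has a tied ancestor.
This is impossible.

If $E$ is of kind (E1), its tip is new, since $E \not\subseteq y$.
So $E = G_{n} \cup \{ r^{1}_{n} \}$ with $r^{1}_{n} \in F$.
By admissibility $a_{m} \in F$ for some $m \leq n$. Then $a_{m} \notin x$,
contrary to $E \subseteq x$.

Let $E$ be of kind (E3). Some tip is new, so the displayed stems have colour
$c$, and each tip $w_{G^{l},v_{l}}$ is a copy of $v_{l}$.
Let $F'$ consist of the vertices $v$ of the small ladder with $v^{*} \in F$,
except that we omit $r^{j}_{n}$ whenever $G_{n} \not\subseteq x$.
If $r^{j}_{n} \in F'$, then none of $a_{0} , \ldots , a_{n}$ is in $F$.
The admissibility of $F$ then puts in $F'$ some $a^{i}_{m}$ with
$2 \leq i \leq j$ and $m \leq n$.
So $F'$ is admissible for the small ladder, and $y' \sd F'$ is independent in
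$H_{s}$. There are two possibilities for a tip $w_{G^{l},v_{l}}$.
\begin{itemize}
\item It belongs to $y$. Then $v_{l} \in y'$ and the tip is the unique copy
of $v_{l}$ in $y$. As it also belongs to $x$, it is not in $F$, and
$v_{l} \notin F'$.
\item It is new. Then $v_{l} \notin y'$ and the tip is $v_{l}^{*} \in F$.
Its stem is $G_{n}$, where $n$ is the subscript of $v_{l}$, and this stem is
included in $x$. So $v_{l} \in F'$.
\end{itemize}
In both cases $v_{l} \in y' \sd F'$, and the tip is determined by $v_{l}$.
Hence the $v_{l}$ are distinct and do not form an edge of $H_{s}$.
This contradicts the definition of (E3).
\QED

\noindent\textbf{Proof of Theorem~\ref{the:univ}: }
Take the system of Lemma~\ref{le:system} over the set of all $k$ sorts, and
identify its vertices with the atoms by a bijection that preserves sorts.
Each set $y$ of vertices gives a valuation, which assigns to every atom its
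value under $y$. Let $Z$ be the set of valuations given by independent sets.
It is closed because edges are finite, and nonempty because $\emptyset$ is
independent.

Let $z \in Z$ be given by $y$, and take a ladder at $y$.
Let $\lambda$ order the sorts as the ladder does, and prefer, for the sort
$s_{j}$, the common value of the $a^{j}_{n}$.
The set $y \sd F$ gives the valuation $z \sd F$.
By (L1) and (L3) we have a $\lambda$-ladder at $z$ in $Z$, and
Lemma~\ref{le:ladder} applies.
\QED

\section{Maximality result}
\label{sec:main}
We can now prove the main theorem. Note that invariance is required only of
the operation, and not of the choice function that defines it.
\begin{theorem}
\label{the:main}
Let $\cC$ be a coherent operation on a propositional language with $k$
countably infinite sorts of atoms, $k$ finite.
\begin{enumerate}
\item If $\cC$ is formal, there is a policy $\lambda$ such that
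$\cC(A) \subseteq \Circ_{\lambda}(A)$ for every $A \subseteq \cL$.
\item If $\cC$ is only symmetric, there is a policy $\lambda$ such that
$\cC(A) \subseteq \Circ_{\lambda}(A)$ for every rich $A$.
\end{enumerate}
The maximal formal coherent operations are exactly the $k!\,2^{k}$
prioritized circumscriptions.
\end{theorem}
\proof
Let $f$ define $\cC$ and satisfy Coherence.
Take the set $Z$ of Theorem~\ref{the:univ}, pick $z \in f(Z)$, and let
$\lambda$ be the policy provided for $z$.
Let $X$ be closed and $x \in \min_{\lambda}(X)$.
There is an embedding $e$ with $e(x) = z$ and $e(X) \subseteq Z$.
By Coherence,
\begin{equation}
\label{eq:key}
e(x) \in e(X) \cap f(Z) \subseteq f(e(X)) .
\end{equation}
So $e(x) \in g(e(X))$. Suppose that $\cC$ is formal, or that $\cC$ is
symmetric and $X$ is rich. By Lemma~\ref{le:formal},
$g(e(X)) = e(g(X))$, and therefore $x \in g(X)$.
We have shown that $\min_{\lambda}(X) \subseteq g(X)$.
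For $X = \Mod(A)$ this gives $\cC(A) \subseteq \Circ_{\lambda}(A)$.
The last claim follows from part 1 and Lemma~\ref{le:circ}.
\QED
A formal coherent logic may thus give one sort absolute priority over another.
But it can never weigh atoms of the same sort against each other.
Given only the two diagnoses ``this valve is faulty'' and ``those thousand
other valves are faulty'', it must retain both.

\section{Properties of formal operations}
\label{sec:prop}
\subsection{The closed world}
The upper bound of Theorem~\ref{the:main} is attained as soon as the
operation accepts a few simple defaults. We state the result for the policy
$\lambda_{0}$ that lists the sorts as $P_{1} , \ldots , P_{k}$ and always
prefers \emph{false}. The other policies are obtained by reordering the sorts
and exchanging the atoms of some sorts with their negations.
Put $Q_{j} = P_{j+1} \cup \dots \cup P_{k}$, so that $Q_{k} = \emptyset$.
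\[
\textbf{Closed World} \qquad
\neg p \in \cC(\emptyset) , \quad \mbox{for } p \in P
\]
\[
\textbf{Priority} \qquad
\neg p \in \cC(\{ p \vee q \mid q \in Q_{j} \}) ,
\quad \mbox{for } j < k , \ p \in P_{j}
\]
\begin{theorem}
\label{the:cw}
Let $\cC$ be a formal operation defined by a choice function that satisfies
Coherence and Local Monotonicity. Then $\cC = \Circ_{\lambda_{0}}$ iff $\cC$
satisfies Closed World and Priority.
In particular, for $k = 1$, $\cC$ is minimal entailment iff
$\neg p \in \cC(\emptyset)$ for some atom $p$.
\end{theorem}
\proof
For $p \in P_{j}$, $j < k$, let $X_{p}$ be the set of models of the
assumptions in Priority. Under $<_{\lambda_{0}}$, the valuation $\emptyset$
is the least element of $2^{P}$, and $Q_{j}$ is the least element of $X_{p}$.
So $\Circ_{\lambda_{0}}$ has both properties.

Conversely, assume both properties, and let $f$ be the choice function.
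For $x \neq y$, write $x \prec y$ if $f(\{x , y\}) = \{x\}$.
If $x \prec y \prec z$, then $x \neq z$, Coherence gives
$f(\{x , y , z\}) = \{x\}$, and Local Monotonicity gives $x \prec z$.
So $\prec$ is transitive. By Lemma~\ref{le:formal}, whether $x \prec y$
depends only on the cardinalities of $x - y$ and $y - x$ in each sort.

Closed World says that $f(2^{P}) = \{\emptyset\}$. By Local Monotonicity,
$\emptyset \prec y$ for all $y \neq \emptyset$. Hence $x \subset y$ implies
$x \prec y$.
By Priority, every member of $f(X_{p})$ includes $Q_{j}$.
Since $Q_{j} \in X_{p}$, Coherence excludes its strict supersets, and
$f(X_{p}) = \{ Q_{j} \}$. Local Monotonicity now gives
$Q_{j} \prec \{p\}$ for $p \in P_{j}$. This holds for $j = k$ as well.

Let $x <_{\lambda_{0}} y$, with first difference at level $j$. We claim that
$x \prec y$. After a wide embedding we may assume that $y$ omits infinitely
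many atoms of each sort. Pick $p \in P_{j} \cap (y - x)$ and put
$z = (y - \{p\}) \cup Q_{j}$. The pair $z , y$ has differences of the same
cardinalities as the pair $Q_{j} , \{p\}$, so $z \prec y$.
Also $x \subseteq z$, and the claim follows.

By Coherence, $f(X) \subseteq \min_{\lambda_{0}}(X)$ for all closed $X$.
So $\Circ_{\lambda_{0}}$ is included in $\cC$, and the two are equal by
Theorem~\ref{the:main}.
For $k = 1$, Priority is vacuous, and by Symmetry one instance of Closed
World implies all the others.
\QED

\subsection{Threshold Monotonicity}
One of Lehmann's five properties is the following.
\[
\textbf{Threshold Monotonicity} \quad
\cC(A) \subseteq B \subseteq B' \;\Rightarrow\; \cC(B) \subseteq \cC(B')
\]
It holds whenever $\cC$ is defined by a definability-preserving choice
function that satisfies Coherence. Indeed, if $\cC(A) \subseteq B$, then
$\Mod(B) \subseteq f(\Mod(A))$, and so $\cC(B) = \Cn(B)$.
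In a formal logic, this seemingly mild property is as strong as Monotonicity.
\begin{theorem}
\label{the:thr}
Let $\cC$ be an inference operation that satisfies Consistency and Threshold
Monotonicity. If $\cC$ is formal, then $\cC = \Cn$.
If $\cC$ is only symmetric, then $\cC(A) = \Cn(A)$ for every rich $A$.
\end{theorem}
\proof
We use a standard construction of Toeplitz type from symbolic dynamics
(compare~\cite{Wil}). Index each sort by the integers. A valuation is then a
two-sided sequence over the finite alphabet $\Sigma = \{0 , 1\}^{k}$, and the
shift is induced by a permutation.

A \emph{filling} of a word over $\Sigma \cup \{*\}$ is obtained by replacing
each occurrence of $*$ by some letter of $\Sigma$. Put
\[
u_{0} = * , \qquad u_{n+1} = u_{n} u_{n} u_{n} v_{n} ,
\]
where $v_{n}$ is the concatenation of all the fillings of $u_{n}$.
Place these words on the integers so that the second displayed copy of
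$u_{n}$ in $u_{n+1}$ occupies the position already given to $u_{n}$.
Their union is a two-sided sequence $u$ with infinitely many stars.
The set $W$ of its fillings is therefore $e(2^{P})$, for some embedding $e$.
Let $Y$ be the closure of the union of all the shifts of $W$.

For each $n$, every member of $W$ is a concatenation of fillings of
$u_{n+1}$, and each of those contains $v_{n}$.
So, in every member of $Y$, every segment of length $2 |u_{n+1}|$ contains
all the fillings of $u_{n}$. It follows that every member of $W$ is a limit
of shifts of any given member of $Y$.
Now $g(Y)$ is a nonempty closed subset of $Y$, and by Symmetry it is
invariant under the shift. Hence $W \subseteq g(Y)$.

For $x$ in a closed set $X$, we thus have
\[
\cC(\Th(Y)) \subseteq \Th(e(X)) \subseteq \Th(\{e(x)\}) .
\]
Threshold Monotonicity gives $g(\{e(x)\}) \subseteq g(e(X))$, and Consistency
gives $g(\{e(x)\}) = \{e(x)\}$. So $g(e(X)) = e(X)$.
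By Lemma~\ref{le:formal}, $g(X) = X$ if $\cC$ is formal or if $X$ is rich.
\QED
\begin{corollary}
\label{co:leh}
Let $\cC$ be a formal operation that satisfies the five properties
of~\cite{Leh}, its rules for the propositional connectives, and Weak
Compactness. Then either $\cC = \Cn$, or $\cC(A) = \cL$ for all $A$.
\end{corollary}
\proof
Theorem~5 of~\cite{Leh} states that such an operation is defined by a
function $F$ that selects subsets, possibly empty, of the definable sets of
a set of classical models, and satisfies Coherence and Local Monotonicity.
So $\cC$ is an inference operation. Suppose that $\cC(A_{0}) \neq \cL$ for
some $A_{0}$. Then $F$ selects some model of $A_{0}$. If $x_{0}$ is its
valuation, Coherence gives $g(\{x_{0}\}) = \{x_{0}\}$.
By part 3 of Lemma~\ref{le:formal}, $g(\{x\}) = \{x\}$ for every $x$.
If $x$ satisfied a set $A$ with $\cC(A) = \cL$, Local Monotonicity would give
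$g(\{x\}) = \emptyset$.
So $\cC$ satisfies Consistency, and Theorem~\ref{the:thr} applies.
\QED
Definability preservation is thus more than a technical convenience.
It excludes every formal coherent operation other than $\Cn$.

\subsection{Smooth orders}
There are many formal operations below the maximal ones. For one sort, we can
list all those that come from Shoham's semantics~\cite{Sho} with a smooth
order. A strict partial order on $2^{P}$ is \emph{smooth} if every member of
a closed set is minimal in that set or lies above a minimal member.
For a set $N \subseteq \{1 , 2 , \ldots , \infty\}$, put $x \prec_{N} y$ if
$x \subset y$ and $|y - x| \in N$.
\begin{theorem}
\label{the:orders}
Let $k = 1$. Up to exchanging true and false, the smooth orders that define
formal operations are exactly the relations $\prec_{N}$, where $N$ is closed
under addition and is either empty or contains $\infty$.
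\end{theorem}
\proof
Let a smooth order $\prec$ define a formal operation. Then $x \prec y$ iff
$y \notin g(\{x , y\})$. By Theorem~\ref{the:main} we may assume that
$x \prec y$ implies $x \subset y$. By Lemma~\ref{le:formal}, $\prec$ is
$\prec_{N}$ for some $N$, and by transitivity $N$ is closed under addition.
If $N$ contains a finite $n$, take $y_{0} \supset y_{1} \supset \cdots$,
removing $n$ atoms at each step, and add the intersection $y_{\infty}$.
This is a closed set whose only minimal element is $y_{\infty}$.
So $y_{\infty} \prec y_{0}$ and $\infty \in N$.

Conversely, for such an $N$, $\prec_{N}$ is a strict partial order, preserved
and reflected by embeddings. Consider, in a closed set, a nonempty chain with
no least element. Its intersection belongs to the closed set and differs
infinitely from each member of the chain, so it is a lower bound.
Smoothness follows by Zorn's lemma.
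\QED

\subsection{The assumptions are needed}
\label{subsec:needed}
Three examples, all with $k = 1$, mark the limits of Theorem~\ref{the:main}.

First, let $f(X)$ consist of the members of $X$ of least cardinality.
The resulting operation is coherent and symmetric. From $p \vee (q \wedge r)$
it concludes $p \wedge \neg q$, as neither circumscription does.
So richness cannot be omitted from part 2 of the theorem.
Moreover, the conclusions that this operation draws from a finite set of
assumptions are unaffected by finitely many consistent literals on fresh
atoms. So the analogue of the theorem for finite sets of assumptions is
false. The infinitary framework is essential.

Secondly, let $g(X)$ be the perfect kernel of $X$ if $X$ is uncountable, and
let $g(X) = X$ otherwise. This defines an operation that satisfies
Consistency. It is formal, since embeddings are homeomorphisms onto their
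images. The kernel is the set of condensation points, so for closed $X , Y$
and clopen $O$ we have
\[
g(X) \subseteq Y \subseteq X \Rightarrow g(Y) = g(X) ,
\]
\[
g(X \cup Y) \subseteq g(X) \cup g(Y) , \qquad
g(X) \cap O \subseteq g(X \cap O) .
\]
The operation is therefore cumulative and obeys Lehmann's rules for the
connectives. Now let $X$ be an antichain under inclusion that consists of a
Cantor set and one isolated point. Both circumscriptions retain that point,
and $g$ does not. So Coherence cannot be replaced by Cumulativity and the
rules for the connectives.

Thirdly, prefer $x$ to $y$ whenever $|x - y| < |y - x|$. Selecting minimal
elements satisfies Coherence and defines a formal operation, which prefers
$\{p\}$ to $\{q , r\}$. So Consistency cannot be omitted.
Indeed the theorem shows that some satisfiable theory has no minimal model
for this relation.

\section{Comparison with previous work}
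\label{sec:comp}
The representation theorems of~\cite{KLM,Sch,FL,Leh} describe whole families
of operations, and impose no invariance. Minimal entailment in infinite
propositional languages was studied by Papalaskari and Weinstein~\cite{PW}.
Moinard and Rolland~\cite{MR} isolated properties that circumscriptions have
among preferential entailments. We know of no earlier result that bounds all
invariant operations by circumscriptions.

The use of renaming and irrelevance as axioms is not new. Paris and
Vencovsk\'{a}~\cite{PV} used such principles, among others, to characterize
maximum entropy, and Theorem~\ref{the:cw} is a qualitative result of the same
type. Jaeger~\cite{Jae} studied the invariance of nonmonotonic inference
under more general changes of representation.

Priorities have been derived before from conditions in the style of Arrow, by
Doyle and Wellman~\cite{DW} and by Andr\'{e}ka, Ryan and
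Schobbens~\cite{ARS}. Those authors combine given binary preferences into a
binary preference. In Theorem~\ref{the:main} no preference on the separate
sorts is given, and the choice need not be binary. Both the inclusion order
within each sort and the hierarchy between sorts are conclusions.

Lehmann~\cite{Leh} asked whether choice from infinite definable sets has
something to offer to Social Choice. Our construction gives one application.
Read the atoms as individuals and the sorts as groups. Read a valuation as an
outcome, namely the set of those who receive a benefit, and closed sets as
the feasible sets. Call $f$ \emph{impartial} if $f(\tau X) = \tau f(X)$ for
all permutations $\tau$. Call it \emph{Paretian} if $f(X)$ contains only
outcomes that are maximal in $X$ under inclusion.
\begin{theorem}
\label{the:social}
Let $f$ be an impartial choice function that satisfies Coherence.
There is a policy $\lambda$ such that $\min_{\lambda}(X) \subseteq f(X)$ for
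every rich $X$. If $k = 1$ and $f$ is Paretian, then, for every rich $X$,
$f(X)$ is the set of all Pareto optimal members of $X$.
\end{theorem}
\proof
In~(\ref{eq:key}), replace $e$ by a permutation that agrees with it on the
rich set $X$. Impartiality gives $x \in f(X)$.
If $k = 1$ and $f$ is Paretian, a rich pair $x \subset y$ shows that
$\lambda$ prefers \emph{true}.
\QED
Goodman and Lederman~\cite[Proposition 2]{GL} showed that, on the same space
of outcomes with $k = 1$, the largest permutation-invariant preorder that
satisfies Strong Pareto is the one that counts gains against losses.
They do not require that optimal outcomes exist.
Theorem~\ref{the:social} shows what that requirement costs. If every nonempty
compact feasible set must admit a choice, then no trade-off at all survives
on rich sets, even for rules that come from no binary relation.

\section{Rational Monotonicity}
\label{sec:rat}
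Finally, consider the property that corresponds in~\cite{Leh} to Arrow's
condition on choice functions.
\[
\textbf{Rational Monotonicity} \quad
\cC(\cC(A) \cup B) \neq \cL \;\Rightarrow\; \cC(A) \subseteq \cC(A \cup B)
\]
For an inference operation that satisfies Consistency, it gives
\begin{equation}
\label{eq:rat}
Y \subseteq X , \ Y \cap g(X) \neq \emptyset \;\Rightarrow\;
g(Y) \subseteq g(X) .
\end{equation}
It too leaves no room for a formal nonmonotonic logic.
The exchange of outcomes used in the proof is the one in Askell's argument
that invariant Paretian preorders cannot be complete~\cite{Ask}; see
also~\cite[Proposition 1]{GL}.
\begin{theorem}
\label{the:rat}
Let $\cC$ be a coherent operation that satisfies Rational Monotonicity.
If $\cC$ is formal, then $\cC = \Cn$.
If $\cC$ is only symmetric, then $\cC(A) = \Cn(A)$ for every rich $A$.
\end{theorem}
\proof
Let $X$ be rich and let $z$ be the set of atoms that are false throughout
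$X$. For each $x \in X$, both $x - z$ and $z - x$ are infinite in every sort.
Some permutation therefore exchanges $x$ and $z$, and
$g(\{x , z\}) = \{x , z\}$.
Put $T = X \cup \{z\}$. By~(\ref{eq:rat}), $x \in g(T)$ iff $z \in g(T)$, for
every $x \in X$. Since $g(T)$ is nonempty, $g(T) = T$.
So $f(T)$ is dense in $T$. As $z$ lies outside the closed set $X$, the set
$X \cap f(T)$ is dense in $X$. By Coherence, $g(X) = X$.
If $\cC$ is formal, a wide embedding reduces any nonempty closed set to a
rich one.
\QED

\section{Conclusion}
\label{sec:conc}
Over finitely many countably infinite sorts of atoms, every formal,
consistency-preserving logic with a coherent choice of models lies between
classical logic and a prioritized circumscription.
Under Local Monotonicity, the Closed World and Priority defaults force it to
the upper end. Threshold Monotonicity, definability preservation and Rational
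Monotonicity each force it to the lower end.
Several questions remain.

Our renamings act on each sort separately. If the atoms are the ground
instances of several unary predicates, one may ask only for invariance under
permutations of the individuals, acting on all the predicates at once.
For one predicate this is the case $k = 1$. For two or more our theorem does
not apply. We conjecture that the maximal operations are then prioritized
circumscriptions of quantifier-free formulas, but we have no proof.
Predicates of higher arity, and infinitely many sorts, are also left open.

Theorem~\ref{the:orders} classifies the formal smooth orders for one sort
only. Is there a comparable description of all formal operations defined by
choice functions that satisfy Coherence and Local Monotonicity?

Coherence is a semantic assumption, and Section~\ref{subsec:needed} shows
that the usual rules cannot replace it. Is there a simple property of $\cC$,
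valid for circumscription, that suffices for Theorem~\ref{the:main}?

\begin{thebibliography}{99}
\bibitem{ARS} H. Andr\'{e}ka, M. Ryan and P.-Y. Schobbens.
Operators and laws for combining preference relations.
\emph{Journal of Logic and Computation}, 12:13--53, 2002.

\bibitem{Ask} A. Askell.
\emph{Pareto Principles in Infinite Ethics}.
PhD thesis, New York University, 2018.

\bibitem{DW} J. Doyle and M. P. Wellman.
Impediments to universal preference-based default theories.
\emph{Artificial Intelligence}, 49:97--128, 1991.

\bibitem{FL} M. Freund and D. Lehmann.
Nonmonotonic inference operations.
\emph{Bulletin of the IGPL}, 1:23--68, 1993. arXiv:cs/0202031.

\bibitem{GL} J. Goodman and H. Lederman.
Maximal social welfare relations on infinite populations satisfying
permutation invariance. arXiv:2408.05851, 2024.

\bibitem{Jae} M. Jaeger.
Representation independence of nonmonotonic inference relations.
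In \emph{Proceedings of KR'96}, 1996.

\bibitem{KLM} S. Kraus, D. Lehmann and M. Magidor.
Nonmonotonic reasoning, preferential models and cumulative logics.
\emph{Artificial Intelligence}, 44:167--207, 1990.

\bibitem{Leh} D. Lehmann.
Nonmonotonic logics and semantics.
\emph{Journal of Logic and Computation}, 11:229--256, 2001.
arXiv:cs/0202018.

\bibitem{Lif} V. Lifschitz.
Computing circumscription.
In \emph{Proceedings of IJCAI-85}, pages 121--127, 1985.

\bibitem{Lin} P. Lindstr\"{o}m.
On extensions of elementary logic.
\emph{Theoria}, 35:1--11, 1969.

\bibitem{Mak94} D. Makinson.
General patterns in nonmonotonic reasoning.
In \emph{Handbook of Logic in Artificial Intelligence and Logic Programming},
volume 3, pages 35--110. Oxford University Press, 1994.

\bibitem{Mak05} D. Makinson.
\emph{Bridges from Classical to Nonmonotonic Logic}.
King's College Publications, 2005.

\bibitem{McC80} J. McCarthy.
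Circumscription: a form of non-monotonic reasoning.
\emph{Artificial Intelligence}, 13:27--39, 1980.

\bibitem{McC86} J. McCarthy.
Applications of circumscription to formalizing common-sense knowledge.
\emph{Artificial Intelligence}, 28:89--116, 1986.

\bibitem{MR} Y. Moinard and R. Rolland.
Around a powerful property of circumscriptions.
In \emph{Logics in Artificial Intelligence (JELIA'94)}. Springer, 1994.

\bibitem{PW} M. A. Papalaskari and S. Weinstein.
Minimal consequence in sentential logic.
\emph{Journal of Logic Programming}, 9:19--31, 1990.

\bibitem{PV} J. B. Paris and A. Vencovsk\'{a}.
A note on the inevitability of maximum entropy.
\emph{International Journal of Approximate Reasoning}, 4:183--223, 1990.

\bibitem{Sch} K. Schlechta.
Some results on classical preferential models.
\emph{Journal of Logic and Computation}, 2:675--686, 1992.

\bibitem{Sen} A. K. Sen.
\emph{Collective Choice and Social Welfare}. Holden-Day, 1970.

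\bibitem{Sho} Y. Shoham.
A semantical approach to nonmonotonic logics.
In \emph{Proceedings of Logic in Computer Science}, pages 275--279, 1987.

\bibitem{Wil} S. Williams.
Toeplitz minimal flows which are not uniquely ergodic.
\emph{Zeitschrift f\"{u}r Wahrscheinlichkeitstheorie und verwandte Gebiete},
67:95--107, 1984.
\end{thebibliography}
\end{document}
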